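# Optimal Weights in the Error Bound for Inconsistent Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $m$ linear inequalities in $n$ unknowns, the distance from a point to the minimizers of the total violation is at most the excess violation times a condition constant of the matrix, due to Mangasarian. Multiplying the inequalities by weights in $(0,1]$ gives an equivalent system with a different constant. We ask how small this constant can be made. For fixed $n$ and nonzero rows of 1-norm at most one, some weights always bring it below $2^{m/2}$ times a polynomial in $m$ and Hoffman's constant. No exponent smaller than $1/2$ works for all $n$. Indeed, for every $\varepsilon>0$ and every sufficiently large fixed $n$, with probability tending to one, a two-sided Gaussian system has a polynomially bounded Hoffman constant, while every choice of weights leaves Mangasarian's constant above $2^{(1-\varepsilon)m/2}$.

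**Keywords** error bounds; inconsistent linear inequalities; weak sharp minima; scaling; subset sums

Error bounds for linear inequalities go back to Hoffman [7]. Let $A$ be an $m\times n$ matrix with nonzero rows $a_i$, and let $f(x)=\|(Ax-b)_+\|_1$ be the total violation of $Ax\le b$. If the system is consistent, the $\infty$-norm distance from $x$ to its solution set is at most $\sigma(A)f(x)$, where

$$\sigma(A):=\max\left\{\|w\|_\infty \;\middle|\; \begin{array}{l}\|A^Tw\|_1=1,\ w\ge0,\ \text{the rows } a_i\\ \text{with } w_i\ne0 \text{ are linearly independent}\end{array}\right\}.\tag{1}$$

To cover inconsistent systems, Mangasarian [10] introduced the set $X^1$ of minimizers of $f$ and the constant

$$\tau(A):=\max\left\{\|w\|_\infty \;\middle|\; \begin{array}{l}\|A^Tw\|_1=1,\ w-e\gamma+s=0,\ (w,\gamma,s)\ge0,\\ \text{the rows of }\begin{bmatrix}A&I\\0&-e^T\\0&I\end{bmatrix}\text{ on the support}\\ \text{of }(w,\gamma,s)\text{ are linearly independent}\end{array}\right\},\tag{2}$$

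where $e$ is a vector of ones. He proved [10, (16)] that for all $b$ and $x$,

$$\operatorname{dist}_\infty(x,X^1)\le\tau(A)\,\bigl(f(x)-\min f\bigr).\tag{3}$$

Thus $f$ has weak sharp minima [3], uniformly in $b$. If the term $\min f$ is dropped, then $\sigma(A)$ can replace $\tau(A)$, because $X^1$ contains $\{x\mid Ax\le b+(A\bar x-b)_+\}$ for any $\bar x\in X^1$. In (3) itself, $\tau(A)$ is the best constant (Lemma 1).

The two constants can be far apart. For $A=(1,\,\theta-1)^T$ with $0<\theta\le1/2$ we have $\sigma(A)\le2$ and $\tau(A)=1/\theta$. This gap comes only from the units in which the violations are measured, and it closes when the first inequality is multiplied by $1-\theta$. Can a suitable weighting always close the gap? Since $\tau(tA)=\tau(A)/t$ for $t>0$, the quantity to study is

$$\tau^*(A):=\inf\{\tau(DA)\mid D=\operatorname{diag}(d),\ 0<d_i\le1\}.\tag{4}$$

For $n=1$, equalizing the lengths of the rows gives $\tau^*(A)=\sigma(A)$. We show that in general the answer is no, and we find the worst-case exponent. For fixed $n$ and rows of 1-norm at most one, $\tau^*(A)$ is at most $2^{m/2}$ times a polynomial in $m$ and $\sigma(A)$ (Theorem 1). For large fixed $n$, two-sided Gaussian systems nearly attain this exponent although $\sigma(A)$ is polynomial (Theorem 2, the main result). If the two sides of each constraint must share a weight, exponential growth already occurs for $n=2$ (Theorem 3).

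Exact Hoffman constants are known for feasible sets [1, 14] and for solution sets of linear programs [4]. Optimal scaling has been studied for Renegar's condition number [13] and for circuit imbalances [5], and a family with exponential optimally scaled circuit imbalance is given in [2]. To our knowledge, (4) has not been considered. The source of large $\tau$ is that random numbers have exponentially small subset sums [8, 9]. Those results do not apply to (4), where $m$ real weights are chosen after the data are seen. To handle all weights at once we adapt Shmerkin's device [15] of splitting a Bernoulli convolution into a factor of full dimension and a factor with Erdős–Kahane Fourier decay. We also use Zakharov's idea [17] of repeatedly projecting out pairs of vectors.

We first put $\tau$ in geometric form, by a subdifferential argument of the kind used in [1, 3]. For disjoint $P,J\subset\{1,\dots,m\}$, call

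$$F(P,J):=\sum_{i\in P}a_i+\sum_{j\in J}[0,1]\,a_j\tag{5}$$

a *cell* of $A$.

**Lemma 1** ***(Cell formula)*** *The number $1/\tau(A)$ is the least 1-norm distance from the origin to a cell not containing it, and this distance is attained with $|J|\le n-1$. No constant smaller than $\tau(A)$ satisfies (3) for all $b$ and $x$.*

**Proof** Suppose $0\notin F(P,J)$. Take $b_i=-1$ on $P$, $b_i=0$ on $J$, and $b_i=1$ elsewhere. Then $\partial f(0)=F(P,J)$, so $0\notin X^1$, and $f(0)-\min f\le\|y\|_1\operatorname{dist}_\infty(0,X^1)$ for every $y\in F(P,J)$. Hence every constant valid in (3), including $\tau(A)$, is at least $1/\operatorname{dist}_1(0,F(P,J))$.

Conversely, let $(w,\gamma,s)$ attain (2). Put $P=\{i\mid s_i=0\}$ and $J=\{j\mid 0<w_j<\gamma\}$. The vectors $\sum_Pa_i$ and $a_j$, $j\in J$, are linearly independent. Indeed, given a relation $\gamma'\sum_Pa_i+\sum_Jw'_ja_j=0$, extend $w'$ by $\gamma'$ on $P$ and by zero elsewhere. Then $(w',\gamma',e\gamma'-w')$ is a relation among the independent rows in (2). It follows that $|J|\le n-1$, $0\notin F(P,J)$ and $P\neq\emptyset$, so $\gamma=\tau(A)$. The point $A^Tw/\gamma$ lies in $F(P,J)$ and has 1-norm $1/\tau(A)$. $\square$

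The upper bound uses random weights, in the spirit of the isolation lemma [11].

**Theorem 1** ***(What weighting always achieves)*** *If $0<\|a_i\|_1\le1$ for all $i$, then*

$$\tau^*(A)\le4n^2(m+1)^{n+2}\,\sigma(A)^2\,2^{m/2}.\tag{6}$$

**Proof** Write $\sigma=\sigma(A)$ and $\theta=1/(2mn\sigma)$, and let $1/\delta$ be the right side of (6). By (1), $\|a_i\|_\infty\ge1/(n\sigma)$. For $y$ uniform in $[-1,1]^n$, the event $|y^Ta_i|<\theta$ therefore has probability at most $1/(2m)$. Fix $y$ with $|y^Ta_i|\ge\theta$ for all $i$, and call row $i$ light if $y^Ta_i<0$. Replacing $y$ by $-y$ if necessary, at most $m/2$ rows are light. Give these independent uniform weights in $[\theta/(2m),\theta/m]$, and give the other rows weight 1.

If $P$ contains a row that is not light, then $y^Tz\ge\theta/2$ for all $z$ in the cell $F(P,J)$ of $DA$. That cell is at distance at least $\delta$ from the origin.

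Now let $P$ consist of light rows, with $0\notin F(P,J)$. Let $z$ be a point of least 1-norm in the cell. Choose $x$ with $\|x\|_\infty=1$ such that $x^Tz=\|z\|_1$ is the minimum of $x^T(\cdot)$ on the cell. Each $j\in J$ with a positive coefficient in $z$ has $x^Ta_j\le0$. By Carathéodory's theorem, $z$ is a nonnegative combination of independent rows of $A$ taken from these and from $P$. By (1) the coefficients are at most $\sigma\|z\|_1$. Hence $x^Ta_i\ge1/(n\sigma)$ for some $i\in P$.

The distance of the cell from the origin is a convex function of $d_i$, and $x^Ta_i$ is a subgradient. With the other weights fixed, the values of $d_i$ at which this function is at most $\delta$ and has a subgradient at least $1/(n\sigma)$ lie in an interval of length $n\sigma\delta$. They have probability at most $4m^2n^2\sigma^2\delta$. There are at most $2^{m/2}(m+1)^{n-1}m/2$ triples $(P,J,i)$ with $|J|\le n-1$, so with probability at least $1/2$ none of these events occurs. Lemma 1 gives (6). $\square$

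For the lower bound we use two-sided systems $b'\le Bx\le b''$, with arbitrary $b'$ and $b''$. Let $B$ be an $N\times n$ matrix with independent standard Gaussian entries and rows $g_i$, and put

$$A=\begin{pmatrix}B\\-B\end{pmatrix},\qquad m=2N.$$

"With high probability" means with probability tending to one as $N\to\infty$ with $n$ fixed.

**Theorem 2** ***(No weighting improves the exponent)*** *For every $\varepsilon\in(0,1)$ there is $n_0$ such that, for each fixed $n\ge n_0$, the two-sided Gaussian matrix $A$ satisfies with high probability*

$$\sigma(A)\le N^{n+1}\qquad\text{and}\qquad\tau^*(A)\ge2^{(1-\varepsilon)m/2}.$$

By Lemma 1, we must place a subset sum of the weighted rows exponentially close to a given kind of parallelepiped of dimension $n-1$, without placing it on the parallelepiped. We shall take a random subset sum and show that its component in a suitable normal direction behaves as if it had a continuous density, down to an exponentially small scale.

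**Conventions.** Put $\alpha=\varepsilon/10$ and $p=500$, and choose an integer $q$ with $6p/q<(\alpha/2)^p$. The expansion

$$e^{-Q\sin^2(x/2)}=e^{-Q/2}e^{(Q/2)\cos x}=\sum_{\nu\in\mathbb Z}c_\nu e^{\mathrm i\nu x}$$

has $c_\nu\ge0$ and $\sum c_\nu=1$, and $c_0\to0$ as $Q\to\infty$. Choose $Q\ge1$ with $2c_0\le2^{-130pq}$, and put

$$\beta=\frac1{4Q},\qquad\eta=\frac{\beta}{24q},\qquad r=\lceil250/\eta^2\rceil.$$

Choose an integer $n_1$ such that $\sum1/(3j)\ge2$ both over the odd and over the even $j\in[p+2,\,n_1-r-2]$. None of these numbers depends on $n$. Fix $n\ge n_0:=(64n_1/\alpha^2)^2$.

From now on $N$ is large, $|\cdot|$ and $\operatorname{dist}$ are Euclidean, and $c,C$ denote positive constants depending only on $\varepsilon$ and $n$. A row $g_i$ is *short* if $|g_i|\le2\sqrt n$. With high probability at least $(1-\alpha)N$ rows are short.

Semialgebraic sets of bounded complexity form a class of finite VC dimension. By [16], with high probability the number of rows in each such set differs from its expectation by at most $N^{0.6}$. We call this event *equidistribution*. It implies

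$$\#\{i\mid |x^Tg_i|\le\theta\}\le\theta N+N^{0.6}\qquad(|x|=1,\ \theta\ge0).\tag{7}$$

**Lemma 2** ***(Pairs of rows)*** *Assume equidistribution. Let $\pi$ be the orthogonal projection on a subspace $V$ of dimension $j\ge3$. Let $y\in V$ and $N^{-1/(3j)}\le\kappa\le1$. Any set of at least $\alpha N/2$ short rows contains at least $c\kappa^{j-2}N^2$ ordered pairs $(g,g')$ such that $\pi g$ and $\pi g'$ span a parallelogram of area at least $c$, and*

$$\operatorname{dist}\bigl(y,\operatorname{span}(\pi g,\pi g')\bigr)\le\kappa|y|.$$

**Proof** We may assume $|y|=1$ and discard the at most $N^{0.6}$ rows with $\pi g$ parallel to $y$. Write $\pi g=|\pi g|(y\cos\varphi+\omega\sin\varphi)$, where $\omega\in V$ is a unit vector orthogonal to $y$. For Gaussian $g$ the variables $|\pi g|,\varphi,\omega$ are independent, the first two have bounded densities, and $\omega$ is uniform on a sphere of dimension $j-2$.

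Let $\theta$ be a small constant and $\kappa'=\theta^2\kappa$. Partition the sphere into at most $C\kappa'^{\,2-j}$ parts of diameter at most $\kappa'$. By the Cauchy–Schwarz inequality, at least $c\kappa'^{\,j-2}N^2$ pairs have $|\omega-\omega'|\le\kappa'$. By equidistribution, at most $C\theta\kappa'^{\,j-2}N^2+CN^{1.6}$ of them have one of $|\pi g|$, $|\pi g'|$, $|\sin(\varphi-\varphi')|$ below $\theta$. Here $c$ and $C$ do not depend on $\theta$, and $\kappa^{j-2}\ge N^{-1/3}$. So for small $\theta$ at least half of the pairs remain.

A remaining pair spans an area at least $\theta^3/2$. If $\omega'$ were replaced by $\omega$, then $y$ would be a combination of the two unit vectors with coefficients at most $1/\theta$ in absolute value. The distance is therefore at most $\kappa'/\theta\le\kappa$. $\square$

Call $v_1,\dots,v_k$ *admissible* if $k\ge\alpha N$ and $v_i=t_ig_{j_i}$, where the $g_{j_i}$ are distinct short rows and

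$$2^{-(1-2/q)i}\le|t_i|\le1.$$

Put $S=\sum\xi_iv_i$, with $\xi$ uniform in $\{0,1\}^k$. The symbols $E_\xi$ and $\Pr_\xi$ refer to $\xi$ alone.

Let $h_0=\lceil(\log_2N)/10\rceil$ and $h_1=\lfloor(1-2/q)k\rfloor$. A *scale* is a number $H=2^h$ with $h$ an integer in $[h_0,h_1]$. A *level* is a scale $L=2^\ell$ with $\ell\in\{h_0,2h_0,4h_0,\dots\}$. Thus $N\le L^{10}$. Each scale $H$ belongs to the level $L$ with $L\le H<L^2$, and determines three disjoint sets of indices:

- $I_1$ consists of the first $k_1=\lfloor(1-\eta)h\rfloor$ indices $i\not\equiv0,-1\pmod q$. The $j$th of them has $|t_i|\ge2^{-j}$.
- $I_2$ consists of the first $k_2=\lfloor\ell/(10q)\rfloor$ indices $i\equiv-1\pmod q$. They have $|t_i|\ge L^{-1/10}$.
- $I_3$ consists of the first $k_3=\lfloor\beta h/(3q)\rfloor$ indices $i\equiv0\pmod q$. They have $|t_i|\ge H^{-\beta/3}$.

All these indices are at most $\min(k,3\ell)$. Let $S_1,S_2,S_3$ be the corresponding parts of $S$, and let $S'=S_1+S_2+S_3$. A unit vector $u$ is *resonant* at level $L$ if

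$$\bigl|E_\xi e^{\mathrm i(\zeta+\omega u)^TS_2}\bigr|>L^{-2\beta}\tag{8}$$

for some $\zeta\in R^n$ with $|\zeta|\le L^{1/n}$ and some real $\omega$ with $L^{1/2}\le|\omega|\le L^3$.

**Lemma 3** ***(Resonance is rare)*** *With high probability the following holds for every admissible sequence and every set $\mathcal T$ of $n-p$ rows of $B$. Among the ordered $(p-3)$-tuples of distinct rows outside $\mathcal T$ and outside the sequence, at most $(6p/q)N^{p-3}$ admit a unit vector that is orthogonal to both $\mathcal T$ and the tuple and is resonant at some level.*

**Proof** Fix a level. Round the $t_i$, $i\in I_2$, away from zero to multiples of $L^{-10}$. There are at most $N^n(2L^{20})^{k_2}\le L^{21k_2}$ choices for these numbers, the indices $j_i$, and $\mathcal T$. Fix one choice and condition on the rows in $\mathcal T$. Let $V$ be their orthogonal complement, of dimension $p$, with projection $\pi$. Put

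$$W(x)=\sum_{i\in I_2}\sin^2(x^Tv_i/2),\qquad\Omega=\{x\mid|\pi x|\le2L^3,\ |x-\pi x|\le2L^{1/n}\}.$$

Let $W_j$ be the sum of the first $j$ terms of $W$, and put $f_j=1_\Omega e^{-QW_j}$ and $M_j=\int f_j$. The $M_j$ decrease from $M_0\le CL^{3p+1}$. If $v$ is the next vector and $\hat f_j(y)=\int f_j(x)e^{\mathrm ix^Ty}dx$, then

$$M_{j+1}=c_0M_j+\sum_{\nu\ne0}c_\nu\hat f_j(\nu v).$$

Suppose the row of $v$ is not in $\mathcal T$. Condition on the earlier vectors and on $v-\pi v$. Then $\hat f_j(\nu v)$ is the Fourier transform, at $\nu\pi v$, of a function on $V$ with supremum norm at most $CL$ and $L^1$ norm at most $M_j$. The density of $\nu\pi v$ is at most $L^{p/10}$. Plancherel's theorem gives $E|\hat f_j(\nu v)|^2\le CL^{1+p/10}M_j$. If $M_j>L^{p/4}$, the inequalities of Jensen and Markov now give

$$\Pr(M_{j+1}>2c_0M_j)\le CL^{1+p/10}/M_j\le L^{-p/10}.$$

Since $(2c_0)^{k_2/3}\le CL^{-4p}$, the event $M_{k_2}>L^{p/4}$ requires at least $2k_2/3-n\ge k_2/2$ such failures. Its probability is at most $2^{k_2}L^{-25k_2}$.

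Suppose now that $M_{k_2}\le L^{p/4}$ and that the rows of $I_2$ are short. The left side of (8) is at most $e^{-W(\zeta+\omega u)/2}$, and rounding changes $W$ by $o(1)$ there. So a resonant $u\in V$ yields a point $\zeta+\omega u$ of the set

$$\Sigma=\{x\mid L^{1/2}/2\le|\pi x|\le L^3+L^{1/n},\ |x-\pi x|\le L^{1/n},\ W(x)\le\ell/Q\}.$$

The function $W$ has Lipschitz constant at most $C\ell$, so $f_{k_2}\ge e^{-2\ell}\ge L^{-3}$ on a ball of radius $c$ about each point of $\Sigma$. Hence $\Sigma$ is covered by $CL^{3+p/4}$ unit balls centered in $\Sigma$.

Call a tuple bad if its orthogonal complement in $V$ passes within $2L^{1/n}$ of the projection of one of the centers. Every tuple that admits a resonant vector at this level is bad. For a fixed tuple outside $\mathcal T$ and the rows of $I_2$, the complement is a uniformly random 3-dimensional subspace of $V$. It is bad with probability at most

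$$CL^{3+p/4}L^{-(1/2-1/n)(p-3)}\le L^{-2}.$$

Let $\Phi$ be the fraction of such tuples that are bad, and let $K=\lfloor N/p\rfloor$. As in [6], $\Phi$ is an average, over orderings of the available rows, of the bad fraction among $K$ disjoint tuples. By convexity, $E\,L^{K\Phi}\le(1+1/L)^K\le L^{K/L}$. Thus $\Phi\le1/L+25k_2/K$ except with probability $L^{-25k_2}$.

The exceptional probabilities, summed over all choices and levels, tend to zero. The bounds on $\Phi$, summed over the levels, total at most $5p/q+o(1)$. $\square$

Fix a smooth $\phi\ge0$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Put $\psi(s)=2\phi(2s)-\phi(s)$, which has integral zero. Write $\phi_H(s)=H\phi(Hs)$ and $\psi_H=\phi_{2H}-\phi_H$. For a scale $H$, a unit vector $u$ and $\zeta\in R^n$, define

$$G(s)=E_\xi\bigl[e^{\mathrm i\zeta^TS'}\psi_H(s+u^TS')\bigr].\tag{9}$$

Call $u$ *irregular* at level $L$ if it is not resonant at that level, and yet $|G(s)|>H^{-\eta}$ for some scale $H$ of that level, some $s$, and some $|\zeta|\le L^{1/n}$.

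**Lemma 4** ***(Irregular directions lie near a subspace)*** *With high probability, for every admissible sequence and every level, the irregular vectors lie within $\lambda:=(\log N)^{-3r}$ of some $r$-dimensional subspace.*

**Proof** Otherwise there are irregular $u_1,\dots,u_r$ at one level, each at distance more than $\lambda$ from the span of its predecessors. Each has its own $H$, $\zeta$ and $s$, with $|s|\le C\ell$.

Round the $t_i$, $i\le\min(k,3\ell)$, as in Lemma 3, and move each $u,\zeta,s$ to a fixed $L^{-10}$-net, keeping $|u|=1$. This changes the quantities in (8) and (9) by at most $L^{-5}$. Afterwards the successive distances are at least $\lambda/2$, and each direction satisfies

$$|G(s)|>\tfrac12H^{-\eta},\qquad\bigl|E_\xi e^{\mathrm i(\zeta+\omega u)^TS_2}\bigr|\le2H^{-\beta}\quad(L^{1/2}\le|\omega|\le L^3).\tag{10}$$

The rounded data, including the $j_i$, can be chosen in at most $(2L^{20})^{3\ell}L^C\le2^{61\ell^2}$ ways. Fix one choice.

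Consider one of the directions $u$, and condition on the inner products of all rows with the preceding directions. The variables $u^Tv_i$ are then independent, with densities at most $C/(\lambda|t_i|)$. We show that (10) forces one of two unlikely events.

*The first event.* Put $m_1=\lceil\eta h\rceil$. Let $\mathcal A$ be the event that some interval of length $2/H$ contains $u^TS_1$ for at least $2^{m_1}$ of the $2^{k_1}$ strings $\xi$. In the binary tree of these strings, always follow the larger branch. This gives one string, and $m_1$ others that first differ from it at distinct positions.

There are at most $4^{k_1}$ choices for the first string and the positions. A string that first differs at position $j$ can be chosen in $2^{k_1-j}$ ways. Given the variables at later positions, its sum is within $2/H$ of the first sum with probability at most $C2^j/(\lambda H)$. Exposing the variables from last to first gives

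$$\Pr(\mathcal A)\le4^{k_1}\bigl(C2^{k_1}/(\lambda H)\bigr)^{m_1}\le2^{-\eta^2\ell^2/2}.$$

Define $G_1$ and $G_2$ by (9), with $S_1$ and $S_1+S_2$ in place of $S'$. Outside $\mathcal A$, both are bounded by $CH2^{m_1-k_1}\le CH^{2\eta}$. Since $\|G_1\|_1\le C$, we get $\|G_1\|_2^2\le CH^{2\eta}$.

The Fourier transform of $G_2$ at $\omega$ is that of $G_1$ times $E_\xi e^{\mathrm i(\zeta+\omega u)^TS_2}$, and its modulus is at most $|\hat\psi(\omega/H)|$. Because $\hat\psi$ vanishes at zero and decays rapidly, the ranges $|\omega|<L^{1/2}$ and $|\omega|>L^3$ contribute at most $CH^{-1/2}$ to $\|G_2\|_2^2$. So (10) gives $\|G_2\|_2^2\le CH^{2\eta-2\beta}$. The set $Y=\{|G_2|>H^{-2\eta}\}$ then has measure at most $H^{-\beta}$.

*The second event.* Put $m_3=\lceil k_3/2\rceil$. Let $\mathcal B$ be the event that $Y$ has measure at most $H^{-\beta}$ and contains $s+u^TS_3$ for at least $2^{m_3}$ of the $2^{k_3}$ strings. If (10) held outside $\mathcal A\cup\mathcal B$, we would have

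$$|G(s)|\le H^{-2\eta}+CH^{2\eta}2^{m_3-k_3}\le CH^{-2\eta},$$

a contradiction.

To estimate $\Pr(\mathcal B)$, condition also on all $v_i$ with $i\not\equiv0\pmod q$. This fixes $Y$. Among any $2^{m_3}$ binary strings, $m_3$ are linearly independent, since a subspace of dimension $j$ contains at most $2^j$ binary strings [12]. Such strings have a nonzero integer minor of order $m_3$, so their sums have joint density at most $(CH^{\beta/3}/\lambda)^{m_3}$. Hence

$$\Pr(\mathcal B)\le\bigl(C2^{k_3}H^{\beta/3}H^{-\beta}/\lambda\bigr)^{m_3}\le2^{-\eta^2\ell^2/2}.$$

If (10) holds for all $r$ directions, then at least $r/2$ of them satisfy $\mathcal A$, or at least $r/2$ satisfy $\mathcal B$. Each estimate above was conditional on information that determines the events of the same type for the preceding directions. The probability is therefore at most $2^{r+1}2^{-r\eta^2\ell^2/4}\le2^{-62\ell^2}$. Summing over the choices and levels completes the proof. $\square$

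**Proof of Theorem 2** With high probability each $g_i$ is at distance at least $N^{-n-1}$ from the span of any $n-1$ other rows, since there are at most $N^n$ such distances and each is the modulus of a standard Gaussian. This gives $\sigma(A)\le N^{n+1}$.

Assume all the high probability events above, and let $D$ be arbitrary. Inequality (7) and the conclusions of Lemmas 2–4 are unaffected by renumbering the $g_i$ or changing their signs. We may thus write the rows of $DA$ as $d_ig_i$ and $-d_i'g_i$, with $d_i\le d_i'$. We use only the $N'\ge(1-\alpha)N$ short rows, numbered so that $d_1\ge\dots\ge d_{N'}$.

Put $N_1=\lceil\alpha N\rceil$, $U=\{1,\dots,N_1\}$ and $U'=\{N_1+1,\dots,2N_1\}$. Choose $i_0\in(2N_1,N']$ to minimize $d_i2^{(1-2/q)i}$, and put $k=N'-i_0+1$. Comparison with $i=2N_1+1$ gives

$$d_{i_0}2^{-(1-2/q)k}\le2^{-(1-2/q)(N'-2N_1)}\le C2^{-(1-4\alpha)N}.\tag{11}$$

If $k<\alpha N$, Lemma 1 applied to the one-point cell $\{d_{i_0}g_{i_0}\}$ gives $\tau(DA)\ge c2^{(1-5\alpha)N}$, which suffices.

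Otherwise divide all weights by $d_{i_0}$. By the choice of $i_0$, the rows $d_ig_i$ with $i\ge i_0$ now form an admissible sequence $v_1,\dots,v_k$. Put $\delta=2^{-h_1}$. We shall find a cell $\Gamma$ that uses none of the rows $v_i$, and a value of $S$, such that

$$\delta\le\operatorname{dist}(0,S+\Gamma)\le3\delta.\tag{12}$$

Since $S+\Gamma$ is a cell, the theorem then follows from (11) and Lemma 1.

Put $\rho=(\log N)^{-n-1}$. Among the values $z$ of $S$, choose one that maximizes $\mu:=\Pr_\xi(|S-z|\le\rho)$. Put $\bar d=\min(d_{N_1},N^2)\ge1$.

*Step 1: a cell of small dimension near $-z$.* We construct a cell $F_0$ of dimension at most $n-n_1+2$, using no $v_i$ and at most $C$ indices of $U$, with

$$\operatorname{dist}(-z,F_0)\le C\bar dN^{-1/(3n)}.$$

If $\bar d=N^2$, take $F_0=\{0\}$. Otherwise $1\le d_i\le\bar d$ on $U'$. The system

$$\sum_{i>N_1}w_ig_i=z+\tfrac12\sum_{i\in U'}g_i,\qquad0\le w_i\le d_i',$$

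has an evident solution with $\sum w_i\le N$. Take a basic solution minimizing $\sum w_i$. At most $n$ of its components lie strictly between their bounds. If more than $n-n_1$ do, replace the $n_1$ smallest of these by zero. This changes $\sum w_ig_i$ by at most $4n_1N/\sqrt n\le\alpha^2N/16$.

By (7), $\frac12\sum_{U'}|x^Tg_i|\ge\alpha^2N/16$ for every unit vector $x$. So $\sum_{U'}[-\frac12,\frac12]g_i$ contains the ball of that radius. For the modified $w$, the system

$$z+\sum_{i\in U'}w_i'g_i-\sum_{i>N_1}w_ig_i=0,\qquad0\le w_i'\le d_i,$$

is therefore solvable in $w'$. Take a basic solution, and replace by zero its at most $n$ components strictly between their bounds. The left side becomes a vector $y$ with $|y|\le C\bar d$, and $y-z$ lies in a cell of dimension at most $n-n_1$.

Let $\kappa=N^{-1/(3n)}$, and cut space into cubes of side $\kappa$. All but $CN^{5/6}$ rows of $U$ lie in cubes containing at least $N^{1/2}$ rows of $U$. Apply Lemma 2 to the rows in such cubes, with $V=R^n$. It gives $g,g'$ in different cubes and coefficients $|a|,|a'|\le C\bar d$ with $|y+ag+a'g'|\le C\kappa\bar d$.

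Both weights of each index in $U$ are at least $\bar d$. Hence, up to an error $C\kappa\bar d$, the vector $ag$ is a sum of at most $C$ rows of $DA$ and a fraction of one more, all with indices from the cube of $g$. The same holds for $a'g'$. Adding these rows to the cell gives $F_0$.

*Step 2: staying away from the boundary.* The cell $F_0$ is a parallelepiped, and its faces are cells. Let $F$ be a face of least dimension $j$ such that

$$\operatorname{dist}(-z,F)\le\Delta:=\bar d(\log N)^{-j-1}.$$

Such a face exists because $F_0$ qualifies. Let $z'\in F$ be nearest to $-z$. By minimality, $F$ contains every point of its affine hull within $\Delta(\log N-1)$ of $z'$. Also $\rho\le\Delta\le\bar d/\log N$.

In Step 3 we extend the $j$ rows that generate $F$ to a list of $n-1$ rows, by appending unused rows of $U$. Each appended row will be at distance at least $c$ from the span of the list before it. Let $u$ be a unit normal to the final list, and put

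$$\Gamma=F+\sum_{i\text{ appended}}[-d_i',d_i]\,g_i.$$

This cell lies in the hyperplane $z'+u^\perp$. It contains every point of that hyperplane within $c\Delta\log N\ge3\Delta$ of $z'$. Consequently

$$\operatorname{dist}(0,S+\Gamma)=|u^T(S+z')|\qquad\text{whenever }|S-z|\le2\rho.\tag{13}$$

*Step 3: choosing the normal.* Let $V$ denote the orthogonal complement of the current list, with projection $\pi$. Initially $\dim V\ge n_1-2$. By (7), at every stage at least $2\alpha N/3$ unused rows of $U$ are at distance at least $\alpha/4$ from the span of the list. Rows appended singly are taken from these.

First append $r$ rows. For each of the $O(\log N)$ subspaces in Lemma 4, require the projection of each new row on that subspace to be at distance at least $(\log N)^{-2}$ from the span of the projections of the earlier new rows. By (7), this excludes only $O(N/\log N)$ candidates at each stage. On each subspace the $r$ projections then have determinant at least $(\log N)^{-2r}$ in absolute value. Their least singular value is thus at least $c(\log N)^{-2r}$, which is much larger than $\lambda$. So no unit vector of $V$ is irregular at any level.

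Next, while $\dim V\ge p+2$, append a pair from Lemma 2 with $y=\pi(z+z')$ and the smallest permitted $\kappa$. Each pair multiplies $|\pi(z+z')|$ by at most $N^{-1/(3\dim V)}$. By the choice of $n_1$, we end with $|\pi(z+z')|\le\Delta N^{-2}\le1$. Append one more row if necessary, so that $\dim V=p$.

There are at least $(\alpha N/2)^{p-3}$ ways to append $p-3$ further rows singly. By Lemma 3 and the choice of $q$, one of them leaves no resonant vector in $V$. Now $\dim V=3$, and every unit vector $u\in V$ satisfies

$$|G(s)|\le H^{-\eta}\qquad\text{for all scales }H,\text{ all }s,\text{ and all }|\zeta|\le L^{1/n}.\tag{14}$$

Finally put $H_0=2^{h_0}$. For each value of $S$ with $|S-z|\le\rho$, apply Lemma 2 to $y=\pi(S+z')$, which has length at most 2, with $\kappa=1/(8H_0)\ge N^{-1/9}$. Each application gives at least $cN^2/H_0$ pairs. Averaging over $S$, we find one pair whose unit normal $u\in V$ satisfies

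$$\Pr\nolimits_\xi\bigl(|S-z|\le\rho,\ |u^T(S+z')|\le1/(4H_0)\bigr)\ge c\mu/H_0.\tag{15}$$

This pair completes the list.

*Step 4: descending to the scale $\delta$.* Fix a smooth $\chi\ge0$ on $R^n$, equal to 1 on the unit ball and supported in the ball of radius 2. Put

$$Z_H=E_\xi\Bigl[\chi\bigl((S-z)/\rho\bigr)\,\phi_H\bigl(u^T(S+z')-2\delta\bigr)\Bigr].$$

By (15), $Z_{H_0}\ge c\mu$. The difference $Z_{2H}-Z_H$ is the same expression with $\psi_H$ in place of $\phi_H$.

To bound it, condition on the $\xi_i$ outside $I_1\cup I_2\cup I_3$, and expand $\chi(\cdot/\rho)$ by Fourier inversion. By (14), the frequencies $|\zeta|\le L^{1/n}$ contribute at most $C\|\hat\chi\|_1H^{-\eta}$. The others contribute at most

$$CH\int_{|x|>\rho L^{1/n}}|\hat\chi(x)|\,dx\le CH^{-\eta}.$$

The conditional expectation vanishes unless $|S-S'-z|\le Ch$, and in that case $|S-z|\le Ch$ with a larger $C$. The values of $S$ in this ball are covered by $(Ch/\rho)^n$ balls of radius $\rho$ centered at values of $S$. Each has probability at most $\mu$. Therefore

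$$|Z_{1/\delta}-Z_{H_0}|\le C\mu\sum_{h\ge h_0}(h/\rho)^n2^{-\eta h}=o(\mu).$$

It follows that $Z_{1/\delta}>0$. So some value of $S$ satisfies $|S-z|\le2\rho$ and $\delta\le u^T(S+z')\le3\delta$. By (13), this is (12). $\square$

The dimension $n_0$ produced by this proof is very large. If the two sides of each constraint receive the same weight, a pigeonhole argument works in every dimension above one.

**Theorem 3** ***(Equal weights on the two sides)*** *Fix $n\ge2$, and let $A$ be the two-sided Gaussian matrix. There is $C=C(n)$ such that, with high probability, $\tau(DA)\ge N^{-C}2^{(1-1/n)m/2}$ for every $D$ in (4) that gives $g_i$ and $-g_i$ the same weight $d_i$.*

**Proof** Number the rows so that $d_1\ge\dots\ge d_N$, and write $g_i=\sum_{j\le n}c_{ij}g_j$ for $i>n$. With high probability, whichever $n$ rows come first, the $c_{ij}$ are algebraically independent over the rationals and at most $N^{n+2}$ in absolute value, and all $\|g_i\|_1\le N$.

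The numbers $d_ic_{ij}$ then have transcendence degree at least $(n-1)(N-n)$. So for some $j$, at least $k=\lceil(1-1/n)(N-n)\rceil$ of the $d_ic_{ij}$ are linearly independent over the rationals. The $2^k$ subset sums of the corresponding vectors $d_ig_i$ have distinct $j$th coordinates in the basis $g_1,\dots,g_n$. All their coordinates are at most $N^{n+3}d_n$ in absolute value.

Two of these sums therefore differ by at most $d_n$ in every other coordinate, and by a nonzero amount at most $N^C2^{-k}$ in the $j$th. Their difference is a sum of distinct rows of $DA$. Adding the segments $[-d_i,d_i]g_i$ for $i\le n$, $i\ne j$, gives a cell at a positive 1-norm distance at most $N^{C+1}2^{-k}$ from the origin. Lemma 1 completes the proof. $\square$

We close with the scope of these results. The lower bound of Theorem 2 also holds for the best constant in (3) when $f$ is replaced by $\sum\varphi_i(a_i^Tx-b_i)$, where each $\varphi_i$ is convex and piecewise linear, vanishes on the negative half-line, and has right slope $d_i\in(0,1]$ at zero. Indeed, a small multiple of the right-hand side used in Lemma 1 makes any cell of $DA$ a subdifferential of this function. Throughout, the weights may depend on $A$ in any way but must serve every $b$, and our lower bounds say nothing about weights chosen for one right-hand side. We have not determined the worst-case exponent of $\tau^*$ for any single $n\ge2$. Theorems 1 and 2 show that, among matrices with rows of 1-norm at most one and polynomially bounded Hoffman constant, this exponent is at most $1/2$ and tends to $1/2$ as $n\to\infty$.

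**References**

[1] D. Azé and J.-N. Corvellec. On the sensitivity analysis of Hoffman constants for systems of linear inequalities. *SIAM Journal on Optimization*, 12:913–927, 2002.

[2] J. Bondar and S. Vavasis. On the exponential circuit imbalance of the Ben-Tal Nemirovski approximation. arXiv:2608.12550, 2026.

[3] J.V. Burke and M.C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31:1340–1359, 1993.

[4] J. Camacho, M.J. Cánovas, H. Gfrerer, and J. Parra. Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034, 2023.

[5] D. Dadush, S. Huiberts, B. Natura, and L.A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252, 2019.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

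[7] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[8] N. Karmarkar, R.M. Karp, G.S. Lueker, and A.M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23:626–645, 1986.

[9] G.S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 12:51–62, 1998.

[10] O.L. Mangasarian. Error bounds for inconsistent linear inequalities and programs. *Operations Research Letters*, 15:187–192, 1994.

[11] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[12] A.M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

[13] J. Peña, V. Roshchina, and N. Soheili. Some preconditioners for systems of linear inequalities. arXiv:1306.5287, 2013.

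[14] J. Peña, J.C. Vera, and L.F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. *Mathematical Programming*, 187:79–109, 2021.

[15] P. Shmerkin. On the exceptional set for absolute continuity of Bernoulli convolutions. *Geometric and Functional Analysis*, 24:946–958, 2014.

[16] V.N. Vapnik and A.Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

[17] D. Zakharov. Upper bounds for Heilbronn's triangle problem in higher dimensions. arXiv:2211.15715, 2022.
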